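\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xs}{\mathbf{x}^\star}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\arcsinh}{\operatorname{arcsinh}}

\title{A Short Convergence Proof for Continuous-Time Mirror Descent\\ in Sparse Phase Retrieval}
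\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Wu and Rebeschini that continuous-time mirror descent with the hypentropy mirror map solves sparse phase retrieval. The proof has two ingredients. First, the empirical risk decreases along the flow, and this fact supplies the inequality that confines the trajectory. Second, all the required comparisons between the empirical and population risks follow from one estimate on fourth moments, which needs only a net and Bernstein's inequality. We recover the full theorem, including the explicit constants in its linear rate. The argument also lowers the sample size for a $k$-sparse signal in $\R^n$ from order $\max\{k^2\log^2n,\log^5n\}$ to order $k^2\log n+k\log^2n$, and removes a logarithmic factor from the length of the warm-up period.
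\end{abstract}

\section{Introduction}
\label{section:introduction}
In mirror descent \cite{NY83}, the choice of mirror map influences which minimizer of the objective is found. With the hypentropy mirror map \cite{GHS20}, small coordinates move slowly, and the algorithm favors sparse solutions even when the objective does not.

Sparse phase retrieval is a non-convex problem in which this effect can be proved. The task is to find a $k$-sparse vector in $\R^n$ from the magnitudes of random linear measurements. Most methods with guarantees impose sparsity explicitly, through an $\ell_1$ penalty \cite{LV13} or through thresholding \cite{CLM16,WZGAC18}, and use about $k^2$ measurements. Motivated by their experiments with Hadamard Wirtinger flow \cite{HWF}, Wu and Rebeschini \cite[Theorem 2]{WR20} showed that unregularized mirror descent in continuous time succeeds with a comparable number of measurements, provided that the non-zero entries of the signal are not too small. After a warm-up period the error decays exponentially, down to a precision set by the mirror map, and the coordinates outside the support stay small until then.

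Their proof is long. It uses three supporting lemmas, which rest in turn on seven technical lemmas. Their later paper \cite{WR21} covers noise and discrete time. It follows the same scheme and, without noise, requires the same sample size. We know of no other proof. Mirror descent for phase retrieval is also analyzed in \cite{GFBZLA22}, for a different mirror map and without sparsity.

\subsection{Our contributions}
We prove a slightly stronger form of \cite[Theorem 2]{WR20}. We use no result from \cite{WR20,WR21}, and the only concentration inequality that we quote is Bernstein's. The simplification comes from two observations.

The first concerns the trajectory. For a signal $\xs$ of unit norm, the analysis in \cite{WR20} depends on the inequality $3\|\x\|_2^2-1\le2\sqrt3\,|\x^T\xs|$, which is propagated along the flow by a case analysis. The two-sided version of this inequality says exactly that the population risk at $\x$ is at most its value at the saddle points. The flow starts below that level and the empirical risk never increases, so the inequality holds with a marginally larger constant.

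The second concerns concentration. A coordinate of the gradient is built from averages of products of four Gaussian variables. If we bound two of the four factors using the largest entry of the measurement matrix, the remaining product is sub-exponential. Bernstein's inequality is then strong enough for a union bound over a net of sparse vectors.

We keep several ideas of \cite{WR20} and use a standard decomposition from compressed sensing. Section \ref{section:connection} identifies these and compares the two proofs.

\section{Preliminaries}
\label{section:preliminaries}
Throughout, $n\ge2$, $1\le k\le n$ and $[n]=\{1,\dots,n\}$. The standard basis of $\R^n$ is $\be_1,\dots,\be_n$. For $I\subseteq[n]$, the vector $\x_I$ agrees with $\x$ on $I$ and vanishes elsewhere. The symbol $\lesssim$ hides an absolute constant.

\subsection{Mirror descent}
Given an objective $F$ and a mirror map $\Phi$ with positive definite Hessian, continuous-time mirror descent is the flow
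\begin{equation}\label{eq:flow}
\frac{d}{dt}\X(t)=-\big(\nabla^2\Phi(\X(t))\big)^{-1}\nabla F(\X(t)).
\end{equation}
Let $D_\Phi(\x,\by)=\Phi(\x)-\Phi(\by)-\nabla\Phi(\by)^T(\x-\by)$ be the Bregman divergence. For any fixed $\xs$, the chain rule gives
\begin{equation}\label{eq:derivatives}
\frac{d}{dt}F(\X(t))\le0,\qquad
\frac{d}{dt}D_\Phi(\xs,\X(t))=-\big\langle\nabla F(\X(t)),\X(t)-\xs\big\rangle.
\end{equation}

\subsection{Sparse phase retrieval}
The signal is a non-zero vector $\xs\in\R^n$ whose support $\S$ has at most $k$ elements. We put $x^\star_{min}=\min_{i\in\S}|x_i^\star|/\|\xs\|_2$. The data are independent vectors $\A_1,\dots,\A_m\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and the numbers $Y_j=(\A_j^T\xs)^2$. The empirical and population risks are
\begin{equation}\label{eq:risk}
F(\x)=\frac1{4m}\sum_{j=1}^m\big((\A_j^T\x)^2-Y_j\big)^2,\qquad f(\x)=\E[F(\x)].
\end{equation}
The data do not determine the sign of $\xs$, so the error is measured by
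\[
\dist_\Phi(\xs,\x)=\min\{D_\Phi(\xs,\x),D_\Phi(-\xs,\x)\}.
\]

\section{The algorithm}
\label{section:algorithm}
The algorithm of \cite{WR20} is the flow \eqref{eq:flow} for the empirical risk \eqref{eq:risk}, with
\begin{equation}\label{eq:algorithm}
\Phi(\x)=\sum_{i=1}^n\Big(x_i\arcsinh\frac{x_i}{\beta}-\sqrt{x_i^2+\beta^2}\Big),\qquad
\X(0)=\frac{\hat\theta}{\sqrt3}\,\be_{i_0},\qquad
\hat\theta=\Big(\frac1m\sum_{j=1}^mY_j\Big)^{1/2}.
\end{equation}
Here $\beta>0$ is a parameter and $i_0$ is any index in $\S$. The Hessian of $\Phi$ is diagonal, with entries $(x_i^2+\beta^2)^{-1/2}$. In the dual variables $\mathbf Z=\nabla\Phi(\X)$, the flow becomes
\begin{equation}\label{eq:dual}
X_i(t)=\beta\sinh Z_i(t),\qquad \frac{d}{dt}Z_i(t)=-\nabla F(\X(t))_i.
\end{equation}
The solution exists for all $t\ge0$. Indeed, $F(\X(t))\le F(\X(0))$ bounds every $\A_j^T\X(t)$, and hence bounds $\nabla F(\X(t))$, so $\mathbf Z(t)$ grows at most linearly.

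To describe the population risk, let $\|\xs\|_2=1$ and write
\[
a=a(\x)=3\|\x\|_2^2-1,\qquad b=b(\x)=2\,\x^T\xs.
\]
The Gaussian fourth moments give $4f(\x)=3\|\x\|_2^4-2\|\x\|_2^2-4(\x^T\xs)^2+3$, and therefore
\begin{equation}\label{eq:population}
12f(\x)=a^2-3b^2+8,\qquad \nabla f(\x)=a\,\x-b\,\xs.
\end{equation}
The saddle points are the solutions of $a=b=0$, and the sublevel set at their height is $\{|a|\le\sqrt3\,|b|\}$. Suppose that $\x$ lies in this set and $b>0$. As $\sqrt3<2$, we have $\nabla f(\x)_i<0$ whenever $x_i^\star>0$ and $0\le x_i\le x_i^\star/2$, so such a coordinate is pushed towards its target. Our proof transfers this picture to $F$.

\section{Main result}
\label{section:main}
We need two elementary facts about the Bregman divergence. They are variants of \cite[Lemma 1]{WR20}, stated in the normalization used later and proved in Appendix \ref{appendix:bregman}.

\begin{lemma}\label{lemma:bregman}
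Suppose that $x_i^\star\ge\mu\ge\beta$ for all $i\in\S$, and let $\x\in\R^n$.
\begin{itemize}
\item If $x_i\ge x_i^\star/2$ for all $i\in\S$, then $D_\Phi(\xs,\x)\le\|\x-\xs\|_2^2/\mu+\|\x_{\S^c}\|_1$.
\item Otherwise, $D_\Phi(\xs,\x)\ge\mu/16$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{theorem}
For every $c>0$ there is a $C>0$, depending only on $c$, with the following property. Let $\xs\in\R^n$ be $k$-sparse with $x^\star_{min}\ge c/\sqrt k$, and suppose that
\begin{equation}\label{eq:assumptions}
m\ge Ck(k+\log n)\log n,\qquad n\sqrt{\beta/\|\xs\|_2}\le\delta\le10^{-3}c/\sqrt k.
\end{equation}
Let $\X(t)$ be defined by \eqref{eq:flow} and \eqref{eq:algorithm}, and set
\begin{align*}
T_1&=\inf\{t\ge0:|X_i(t)|\ge|x_i^\star|/2\text{ for all }i\in\S\},\\
T_2&=\inf\{t>0:\dist_\Phi(\xs,\X(t))\le2\delta\|\xs\|_2\}.
\end{align*}
Then, with probability at least $1-5n^{-10}$,
\begin{gather}
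T_1\le\frac{100k}{c^2\|\xs\|_2^3}\log\frac{\|\xs\|_2}{\beta},\qquad
0\le T_2-T_1\le\frac{4\sqrt k}{c\|\xs\|_2^3}\log\frac{\|\xs\|_2}{\beta},\label{thm:times}\\
\frac{\dist_\Phi(\xs,\X(t))}{\|\xs\|_2}\le\frac{6\sqrt k}{c}\exp\Big(-\frac{c\|\xs\|_2^3}{4\sqrt k}(t-T_1)\Big)\quad\text{for }T_1\le t\le T_2,\label{thm:rate}\\
\|\X_{\S^c}(t)\|_1\le\delta\|\xs\|_2\quad\text{for }0\le t\le T_2.\label{thm:off}
\end{gather}
\end{theorem}

The proof is in Appendix \ref{appendix:proof}. In outline, the decrease of the risk gives $|a|\le\frac74b$ along the trajectory. This makes every support coordinate grow until it has reached half of its target. From then on, the Bregman divergence decays exponentially. The dual variables outside the support move much more slowly than those of the growing coordinates, and both stages end before an off-support coordinate can grow to $\sqrt{\beta\|\xs\|_2}$.

\paragraph{Recovering the original statement}
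Theorem 2 of \cite{WR20} asserts the existence of constants $c_1,\dots,c_5$, given $c$, with the following property. If
\[
m\ge c_1\max\{k^2\log^2n,\log^5n\},\qquad\beta\le c_2\|\xs\|_2/n^4,\qquad\delta=c_3n\sqrt{\beta/\|\xs\|_2},
\]
then \eqref{thm:rate} and \eqref{thm:off} hold with probability at least $1-c_4n^{-10}$ for some $T_1\le c_5k\ell\log(k\ell)\|\xs\|_2^{-3}$, where $\ell=\log(\|\xs\|_2/\beta)$. This follows from Theorem \ref{theorem} with
\[
c_1=3C,\qquad c_2=10^{-6}c^2,\qquad c_3=1,\qquad c_4=5,\qquad c_5=100/c^2.
\]
Indeed, $k(k+\log n)\log n\le3k^2\log^2n$ and $\delta\le10^{-3}c/n\le10^{-3}c/\sqrt k$. Also $c/\sqrt k\le x^\star_{min}\le1$, so $\ell\ge\log10^6$ and $\log(k\ell)\ge1$.

\paragraph{Choice of parameters}
The event on which we prove the theorem does not depend on $\beta$, $\delta$ or $i_0$. These may therefore be chosen from the data, subject to \eqref{eq:assumptions} and $i_0\in\S$.

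\begin{remark}[On sample complexity]
Remark 1 of \cite{WR20} anticipates that order $k^2\log n$ measurements should suffice. Theorem \ref{theorem} confirms this for $k\ge\log n$.
\end{remark}

\section{Connection with the original proof}
\label{section:connection}
From \cite{WR20} we take the two stages separated by $T_1$, the use of the Bregman divergence in the second stage, and the comparison of growth rates on and off the support after a change of time. A similar comparison was used earlier for sparse linear regression \cite{VKR19}. The conditions that we maintain along the trajectory are also close to theirs. Three parts of their argument are replaced.

\paragraph{Confinement}
Lemma 5 of \cite{WR20} maintains $a\le\sqrt3\,b$ by differentiating $b/a$ and sorting the coordinates into five classes. A separate argument bounds the norm from below. Here both bounds follow from $F(\X(t))\le F(\X(0))$. Trapping a flow in a sublevel set is classical, and the landscape of $f$ is well known \cite{SQW18}. What matters here is that the error in the risk is a small multiple of $b^2$, so the argument applies even when the flow starts only about $1/k$ below the saddle points.

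\paragraph{The warm-up period}
In \cite{WR20}, $T_1$ is bounded by following the Bregman divergence through three regimes. We omit this analysis, since the growth of the slowest support coordinate already bounds $T_1$, and does so without the factor $\log(k\ell)$. We then need to estimate $\langle\nabla F(\x),\x-\xs\rangle$ only in the second stage, where one identity handles the population term.

\paragraph{Concentration}
Lemmas 3, 4 and 8--14 of \cite{WR20} use Gaussian comparison, Lipschitz extensions, an induction over subsets of coordinates, and the Lagrange multipliers of a non-convex program. Lemmas \ref{lemma:concentration} and \ref{lemma:fixed} below take their place. The reduction to sparse vectors is the usual block decomposition of compressed sensing, in the form of \cite[Lemma 3.1]{PV13}; nets and truncation are equally standard. Deriving the landscape from the concentration of one fourth-order tensor also appears in \cite{FJL24}, without sparsity and in operator norm. That norm is too coarse for our argument: on $\R^k$ its expected deviation has order $\sqrt{k/m}+k^2/m$ \cite{ACS25}, whereas we need accuracy of order $1/k$ at the initial point.

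\section{Conclusion}
\label{section:conclusion}
The convergence of hypentropy mirror descent for sparse phase retrieval follows from the decrease of the risk, a comparison of growth rates, and one bound on empirical fourth moments. We have treated noiseless measurements in continuous time. It would be interesting to see whether the same approach shortens the noisy and discrete-time analysis of \cite{WR21}.

\clearpage
\appendix
\noindent{\LARGE\textbf{Appendix}}
\vspace{3mm}

\noindent Appendix \ref{appendix:bregman} proves Lemma \ref{lemma:bregman}. Appendix \ref{appendix:supporting} states two supporting lemmas, from which Appendix \ref{appendix:proof} deduces Theorem \ref{theorem}. The two lemmas are proved in Appendix \ref{appendix:supporting_proofs}, using the tail bounds of Appendix \ref{appendix:technical}.

\section{Proof of Lemma \ref{lemma:bregman}}
\label{appendix:bregman}
\begin{proof}
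The function $\x\mapsto D_\Phi(\xs,\x)$ vanishes at $\xs$ and has gradient $\nabla^2\Phi(\x)(\x-\xs)$. Hence
\[
D_\Phi(\xs,\x)=\sum_{i=1}^n\int_{x_i^\star}^{x_i}\frac{y-x_i^\star}{\sqrt{y^2+\beta^2}}\,dy,
\]
and every term is non-negative. For $i\notin\S$, the term is at most $|x_i|$. For $i\in\S$ with $x_i\ge x_i^\star/2$, the denominator is at least $\mu/2$, so the term is at most $(x_i-x_i^\star)^2/\mu$. For $i\in\S$ with $x_i<x_i^\star/2$, the term is at least $\int_{x_i^\star/2}^{x_i^\star}\frac{x_i^\star-y}{2x_i^\star}\,dy=x_i^\star/16\ge\mu/16$.
\end{proof}

\section{Supporting lemmas for Theorem \ref{theorem}}
\label{appendix:supporting}
From now on, $\|\xs\|_2=1$. This loses no generality: with $r=\|\xs\|_2$, the curve $\X(t/r^3)/r$ is the trajectory for the signal $\xs/r$ and the parameter $\beta/r$, and this rescaling divides the Bregman divergence by $r$.

The fluctuations of the empirical fourth moments are recorded by the multilinear form
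\[
\Delta(\bz,\bu,\bv,\bw)=\frac1m\sum_{j=1}^m\big(Q_j-\E[Q_j]\big),\qquad
Q_j=(\A_j^T\bz)(\A_j^T\bu)(\A_j^T\bv)(\A_j^T\bw).
\]
For $\rho\ge1$, let $\K_\rho=\{\bu\in\R^n:\|\bu\|_2\le2,\ \|\bu\|_1\le\rho,\ \|\bu_{\S^c}\|_1\le1\}$. The first lemma is the only probabilistic input to Theorem \ref{theorem}.

\begin{lemma}\label{lemma:concentration}
For every $\varepsilon>0$ there is a $C=C(\varepsilon)$ such that, if $m\ge Ck(k+\log n)\log n$, then with probability at least $1-5n^{-10}$,
\begin{equation}\label{eq:event}
|\hat\theta^2-1|\le\frac{\varepsilon}{k}\qquad\text{and}\qquad
|\Delta(\bz,\bu,\bv,\bw)|\le\frac{\varepsilon}{k}\,\rho\,\|\bz\|_1
\end{equation}
for all $\rho\ge1$, $\bz\in\R^n$, $\bu\in\K_\rho$ and $\bv,\bw\in\K_\rho\cup\{\xs\}$.
\end{lemma}

Put $\mu=c/\sqrt k$ and $\gamma=10^{-3}$. The hypotheses of Theorem \ref{theorem} give
\[
\mu\le|\S|^{-1/2}\le1,\qquad n\sqrt\beta\le\delta\le\gamma\mu.
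\]
We take $\varepsilon=\gamma c^2$, so that $\varepsilon/k=\gamma\mu^2$, and fix data satisfying \eqref{eq:event}. Both \eqref{eq:event} and the flow \eqref{eq:flow} are preserved if we replace $\xs$ by $-\xs$, or change the sign of one coordinate in $\xs$, $\X$ and all the $\A_j$. Using the first symmetry for $i_0$ and the second for the other indices, we may assume that $x_i^\star\ge\mu$ for all $i\in\S$.

The second lemma is deterministic. It describes $F$ on the closed set
\[
\reg=\Big\{\x\in\R^n:\ x_i\ge0\text{ for }i\in\S,\quad\tfrac15\le\|\x\|_2\le2,\quad\|\x_{\S^c}\|_1\le\tfrac\delta2\Big\},
\]
which contains $\X(0)$ by \eqref{eq:event}. On $\reg$ we have $\|\x\|_1\ge\frac15\ge2\|\x_{\S^c}\|_1$ and $b\ge2\mu\|\x_\S\|_1$, so
\begin{equation}\label{eq:b}
\mu/5\le\mu\|\x\|_1\le b\le4.
\end{equation}

\begin{lemma}\label{lemma:landscape}
Under these assumptions, every $\x\in\reg$ has the following properties.
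\begin{itemize}
\item[(a)] $\|\nabla F(\x)-a\,\x+b\,\xs\|_\infty\le10\gamma\mu b$.
\item[(b)] If $F(\x)\le F(\X(0))$, then $|a|\le\frac74b$.
\item[(c)] If $\x^T\xs\ge\frac12$ and $\|\x-\xs\|_2\ge\delta$, then $\langle\nabla F(\x),\x-\xs\rangle\ge\frac13\|\x-\xs\|_2^2$.
\end{itemize}
\end{lemma}

\section{Proof of Theorem \ref{theorem}}
\label{appendix:proof}
\begin{proof}
We work in the setting of Appendix \ref{appendix:supporting}. Write $\ell=\log(1/\beta)$ and $D(t)=D_\Phi(\xs,\X(t))$, and define
\[
T=\sup\{t\le T_2:\X(t')\in\reg\text{ for all }0\le t'\le t\},\qquad
\tau(t)=\mu\int_0^tb(\X(t'))\,dt'.
\]
We first follow the flow up to time $T$, and then show that $T=T_2$.

For $t\le T$, \eqref{eq:derivatives} and Lemma \ref{lemma:landscape}(b) give $|a|\le\frac74b$ at $\X(t)$. By \eqref{eq:dual} and Lemma \ref{lemma:landscape}(a),
\begin{align}
\frac{dZ_i}{dt}&\ge\Big(x_i^\star-\frac74X_i-10\gamma\mu\Big)b\ge\frac{\mu b}{10}=\frac1{10}\frac{d\tau}{dt}
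&&\text{if }i\in\S\text{ and }X_i\le\frac{x_i^\star}{2},\label{eq:fast}\\
\Big|\frac{dZ_i}{dt}\Big|&\le\Big(\frac74\cdot\frac\delta2+10\gamma\mu\Big)b\le11\gamma\frac{d\tau}{dt}
&&\text{if }i\notin\S.\label{eq:slow}
\end{align}

\medskip\noindent\textbf{Stage (i): the support coordinates grow.}
By \eqref{eq:fast}, a support coordinate that has reached $x_i^\star/2$ cannot fall below this value up to time $T$. Let $T_0=\min\{T,T_1\}$ and $t<T_0$. Then some $i\in\S$ satisfies $X_i<x_i^\star/2$ on all of $[0,t]$. Since $Z_i(0)\ge0$, integrating \eqref{eq:fast} gives
\[
\frac{\tau(t)}{10}\le Z_i(t)\le\arcsinh\frac1{2\beta}\le\log\Big(1+\frac1\beta\Big)\le2\ell.
\]
Moreover, $\tau(t)\ge\mu^2t/5$ by \eqref{eq:b}. Hence
\begin{equation}\label{eq:stage1}
T_0\le100\ell/\mu^2,\qquad\tau(T_0)\le20\ell.
\end{equation}

\medskip\noindent\textbf{Stage (ii): linear convergence.}
Suppose that $T_1\le T$. Between these two times, $X_i\ge x_i^\star/2$ for all $i\in\S$. Thus $\X^T\xs\ge\frac12$, and Lemma \ref{lemma:bregman} gives
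\[
D\le\frac{\|\X-\xs\|_2^2}{\mu}+\frac\delta2\le\frac{\|\X\|_2^2+1}{\mu}+\frac\delta2\le\frac6\mu.
\]
For $T_1<t<T$ we also have $D>2\delta$, because $t<T_2$. The first inequality above then yields $\|\X-\xs\|_2^2\ge\frac34\mu D\ge\delta^2$. By \eqref{eq:derivatives} and Lemma \ref{lemma:landscape}(c), $\frac{d}{dt}D\le-\frac13\|\X-\xs\|_2^2\le-\frac\mu4D$, and so
\begin{equation}\label{eq:decay}
D(t)\le\frac6\mu\,e^{-\mu(t-T_1)/4}\qquad\text{for }T_1\le t\le T.
\end{equation}
Comparing this with $D>2\delta$, and using $\mu\delta/3\ge\delta^2\ge\beta$, we obtain
\begin{equation}\label{eq:stage2}
T-T_0\le\frac4\mu\log\frac{3}{\mu\delta}\le\frac{4\ell}{\mu}.
\end{equation}
If instead $T_1>T$, then $T_0=T$ and \eqref{eq:stage2} is trivial. In either case $T$ is finite.

\medskip\noindent\textbf{The trajectory stays in $\reg$ until $T_2$.}
From \eqref{eq:stage1}, \eqref{eq:stage2} and $b\le4$, we get $\tau(T)\le36\ell$. For $i\notin\S$ we have $Z_i(0)=0$, so \eqref{eq:slow} gives $|Z_i(T)|\le396\gamma\ell\le\ell/2$. Therefore
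\[
\|\X_{\S^c}(T)\|_1\le n\beta\sinh(\ell/2)<\frac{n\sqrt\beta}{2}\le\frac\delta2.
\]
Next, $|a|\le\frac74b$ implies $\big|3\|\X(T)\|_2^2-1\big|\le\frac72\|\X(T)\|_2$, which rules out both $\|\X(T)\|_2=\frac15$ and $\|\X(T)\|_2=2$. Finally, a support coordinate that vanishes at time $T$ has a positive derivative there, by \eqref{eq:fast}. So the trajectory remains in $\reg$ for a short time after $T$. By the definition of $T$, this forces $T=T_2$, and \eqref{thm:off} follows.

It remains to check that $T_1\le T_2$. By continuity, $\dist_\Phi(\xs,\X(T_2))\le2\delta<\mu/16$. The support coordinates of $\X(T_2)$ are non-negative, so Lemma \ref{lemma:bregman} gives $D_\Phi(-\xs,\X(T_2))=D_\Phi(\xs,-\X(T_2))\ge\mu/16$. Hence $D(T_2)<\mu/16$, and the same lemma shows that $T_1\le T_2$. Thus $T_0=T_1$. Now \eqref{eq:stage1} and \eqref{eq:stage2} give \eqref{thm:times}, and \eqref{eq:decay} gives \eqref{thm:rate}.
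\end{proof}

\section{Proof of supporting lemmas}
\label{appendix:supporting_proofs}
\begin{proof}[Proof of Lemma \ref{lemma:concentration}]
We reduce the claim to finitely many vectors and take a union bound.

\medskip\noindent\textbf{Step 1: Reduction to a finite set.}
Let $1\le s\le|\S|$. For each $I\subseteq\S$ of size $s$, choose a maximal $\frac12$-separated subset of the unit sphere of $\R^I$. By comparison of volumes, it has at most $5^s$ points. Every unit vector of $\R^I$ has inner product at least $\frac12$ with one of these points, so their convex hull contains the ball of radius $\frac12$ in $\R^I$. Let $N_s$ be the union of these sets and $\{\pm\be_1,\dots,\pm\be_n\}$. Its elements are unit vectors of $\ell_1$ norm at most $\sqrt s$, and $|N_s|\le5^s\min\{n^s,2^k\}+2n$. Consequently,
\begin{equation}\label{eq:entropy}
\lambda_s:=12\log n+3\log(|N_s|+1)\lesssim\min\{s\log n,\ k+\log n\}.
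\end{equation}

Given $\rho\ge1$, take $s=\min\{\lceil\rho^2\rceil,|\S|\}\le2\rho^2$. We claim that $\K_\rho\subseteq7\operatorname{conv}N_s$. Let $\bu\in\K_\rho$. Sort the entries of $\bu_\S$ by decreasing modulus and cut them into blocks of length $s$, the last possibly shorter. The first block has $\ell_2$ norm at most $2$. The $\ell_2$ norm of each later block is at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding one. Later blocks occur only if $s\ge\rho^2$, so their $\ell_2$ norms sum to at most $1$. Hence $\bu_\S\in6\operatorname{conv}N_s$. Since $\|\bu_{\S^c}\|_1\le1$, we also have $\bu_{\S^c}\in\operatorname{conv}N_s$, which proves the claim.

By multilinearity, the vectors in \eqref{eq:event} satisfy $|\Delta(\bz,\bu,\bv,\bw)|\le7^3\|\bz\|_1M_s$, where
\[
M_s=\max\big\{|\Delta(\be_i,\bu,\bv,\bw)|:\ i\in[n],\ \bu\in N_s,\ \bv,\bw\in N_s\cup\{\xs\}\big\}.
\]

\medskip\noindent\textbf{Step 2: Union bound.}
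For every $s\le|\S|$, apply Lemma \ref{lemma:fixed} with $\lambda=\lambda_s$ to each term in this maximum. The total probability of failure is at most
\[
\P[\mathcal B^c]+\sum_{s=1}^{|\S|}2n(|N_s|+1)^3e^{-\lambda_s}\le3n^{-10}.
\]
Outside this event, \eqref{eq:entropy} gives, for all $s$,
\[
M_s\lesssim\sqrt{\frac{\lambda_s}{m}}+\frac{\sqrt s\,\lambda_s\log(mn)}{m}\lesssim\sqrt s\,\eta(m),\qquad
\eta(m):=\sqrt{\frac{\log n}{m}}+\frac{(k+\log n)\log(mn)}{m}.
\]
With Step 1, this shows that $|\Delta(\bz,\bu,\bv,\bw)|\lesssim\eta(m)\rho\|\bz\|_1$.

Since $\E[Y_j^q]=(2q-1)!!\le\frac{q!}2\cdot3\cdot2^{q-2}$ for $q\ge2$, Theorem \ref{thm:bernstein} with $\lambda=10\log n$ gives $|\hat\theta^2-1|\lesssim\eta(m)$ outside an event of probability $2n^{-10}$.

Finally, $\eta$ is decreasing on $[2,\infty)$. For $C\ge2$, the number $m_0=Ck(k+\log n)\log n$ lies in $[2,2Cn^3]$. So for $m\ge m_0$,
\[
k\,\eta(m)\le\frac1{\sqrt C}+\frac{\log(2Cn^4)}{C\log n}.
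\]
The right side tends to $0$ as $C\to\infty$, uniformly in $n\ge2$. This proves \eqref{eq:event}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:landscape}]
By \eqref{eq:b}, $\x\in\K_\rho$ for $\rho=5b/\mu\ge1$. Hence \eqref{eq:event} gives, for every $\bz$,
\begin{equation}\label{eq:error}
\max\big\{|\Delta(\bz,\x,\x,\x)|,\ |\Delta(\bz,\x,\xs,\xs)|\big\}\le5\gamma\mu b\,\|\bz\|_1.
\end{equation}

\medskip\noindent\textbf{Part (a).}
We have $\nabla F(\x)=\frac1m\sum_j\big((\A_j^T\x)^2-(\A_j^T\xs)^2\big)(\A_j^T\x)\A_j$, so
\[
\nabla F(\x)_i-\nabla f(\x)_i=\Delta(\be_i,\x,\x,\x)-\Delta(\be_i,\x,\xs,\xs).
\]
The claim follows from \eqref{eq:population} and \eqref{eq:error}.

\medskip\noindent\textbf{Part (b).}
Let $G=12F-8-3\Delta(\xs,\xs,\xs,\xs)$, which differs from $12F$ by a constant. By \eqref{eq:population},
\[
G(\x)=a^2-3b^2+3\Delta(\x,\x,\x,\x)-6\Delta(\x,\x,\xs,\xs).
\]
Using \eqref{eq:error} with $\bz=\x$, and $\mu\|\x\|_1\le b$, we find that $|G-a^2+3b^2|\le45\gamma b^2$ on $\reg$. At the initial point, $|a|=|\hat\theta^2-1|\le\mu/5\le b$, so $G(\X(0))\le0$. If $F(\x)\le F(\X(0))$, then $G(\x)\le0$ as well, and hence $a^2\le(3+45\gamma)b^2\le\frac{49}{16}b^2$.

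\medskip\noindent\textbf{Part (c).}
Let $\bh=\x-\xs$ and $p=\x^T\xs\ge\frac12$. Then
\[
\langle\nabla f(\x),\bh\rangle=3(\bh^T\x)^2+(\bh^T\xs)^2+(3p-1)\|\bh\|_2^2\ge\tfrac12\|\bh\|_2^2.
\]
To check the identity, put $r=\|\x\|_2^2$: both sides equal $3r^2-3pr-2p^2+3p-r$. Let $\bu=\bh/\|\bh\|_2$. Factoring the difference of squares in $\nabla F$ gives
\[
\langle\nabla F(\x)-\nabla f(\x),\bh\rangle=\|\bh\|_2^2\big(\Delta(\bu,\bu,\x,\x)+\Delta(\bu,\bu,\x,\xs)\big).
\]
Since $\|\bh\|_2\ge\delta$, we have $\|\bu_{\S^c}\|_1\le\frac12$ and $\|\bu\|_1\le\sqrt{|\S|}+\frac12\le2/\mu$. Together with \eqref{eq:b}, this shows that $\bu,\x\in\K_{4/\mu}$. By \eqref{eq:event}, each of the two values of $\Delta$ has modulus at most $\gamma\mu^2\cdot\frac4\mu\cdot\frac2\mu=8\gamma$. As $\frac12-16\gamma\ge\frac13$, the claim follows.
\end{proof}

\section{Technical lemmas}
\label{appendix:technical}
We use Bernstein's inequality in the following form, obtained by applying \cite[Theorem 2.10]{BLM13} to $W_j$ and to $-W_j$.

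\begin{theorem}\label{thm:bernstein}
Let $W_1,\dots,W_m$ be independent real random variables and let $\sigma,M>0$. Suppose that $\E|W_j|^q\le\frac{q!}{2}\sigma^2M^{q-2}$ for all $j$ and all integers $q\ge2$. Then, for every $\lambda>0$,
\[
\P\bigg[\Big|\frac1m\sum_{j=1}^m\big(W_j-\E[W_j]\big)\Big|\ge\sqrt{\frac{2\sigma^2\lambda}{m}}+\frac{M\lambda}{m}\bigg]\le2e^{-\lambda}.
\]
\end{theorem}

\begin{lemma}\label{lemma:fixed}
Let $L=\sqrt{2\log(2mn^{11})}$ and $\mathcal B=\{\max_j\|\A_j\|_\infty\le L\}$. Then $\P[\mathcal B^c]\le n^{-10}$. Moreover, for any $i\in[n]$, any fixed unit vectors $\bu,\bv,\bw$ and any $\lambda\ge1$,
\[
\P\bigg[\mathcal B\cap\Big\{|\Delta(\be_i,\bu,\bv,\bw)|>25\sqrt{\frac\lambda m}+\frac{3L^2\|\bu\|_1\lambda}{m}\Big\}\bigg]\le2e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
The Gaussian tail bound gives $\P[\|\A_j\|_\infty>L]\le2ne^{-L^2/2}=n^{-10}/m$, which proves the first claim. Let
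\[
Q_j=A_{ji}(\A_j^T\bu)(\A_j^T\bv)(\A_j^T\bw),\qquad W_j=Q_j\mathbf 1\{\|\A_j\|_\infty\le L\}.
\]
Whenever $W_j\neq0$, we have $|A_{ji}(\A_j^T\bu)|\le K:=L^2\|\bu\|_1$. Each of the four factors of $Q_j$ is standard normal, so H\"older's inequality gives, for integers $q\ge2$,
\[
\E|W_j|^q\le K^{q-2}\,\E\big[A_{ji}^2(\A_j^T\bu)^2|\A_j^T\bv|^q|\A_j^T\bw|^q\big]
\le K^{q-2}(2q+3)!!\le\frac{q!}2\cdot105\cdot(3K)^{q-2}.
\]
The last step holds because $7!!=105$ and $2q+3\le3q$ for $q\ge3$. So Theorem \ref{thm:bernstein} applies with $\sigma^2=105$ and $M=3K$. On $\mathcal B$ we have $W_j=Q_j$ for every $j$. By the Cauchy--Schwarz inequality and $\E[Q_j^2]\le105$, truncation changes the mean by at most
\[
|\E[Q_j]-\E[W_j]|\le\sqrt{105\,\P[\|\A_j\|_\infty>L]}\le\sqrt{105/m}.
\]
Since $\sqrt{210}+\sqrt{105}<25$ and $\lambda\ge1$, the second claim follows.
\end{proof}

\end{document}
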